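\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\swift}{\textsc{Swift}\xspace}
\newcommand{\ours}{\textsc{Swifter}\xspace}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}\quad}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textsc{Swifter}: Sharp Acceleration of Wait-Free Federated\\ Learning via Periodic Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In wait-free decentralized Federated Learning (FL), a randomly activated client averages its neighbors' models into its own, and does so only on every $H$-th activation. The period $H$ is normally viewed as a way to skip messages. We show that it can also make each remaining message more effective, provided that clients give their own model a \emph{negative} weight. On a network with spectral gap $\lambda$, either change alone needs $\Omega(1/\lambda)$ averaging steps per client to reduce disagreement by a constant factor. Together they need
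\[\Theta\big(\lambda^{-2/3}+\lambda^{-1}H^{-1/2}\big)\]
steps. The upper bound holds on every network, and the lower bound holds on a worst-case network for every choice of the self-weight. Adding local random jumps to the counters improves the count to $\mathcal O(\lambda^{-1/2}\log(1/\lambda))$, which is optimal for this update up to the logarithm. No momentum, shared clock or waiting is used. For smooth non-convex training on non-IID data, the fixed-period method has the convergence bound of synchronous decentralized SGD with $1/\lambda$ replaced by the displayed quantity.
\end{abstract}

\section{Introduction}
Decentralized FL replaces the server by averaging over a graph. On a poorly connected graph, this averaging dominates the communication cost: plain averaging needs about $1/\lambda$ rounds, which is $n^2$ on a ring of $n$ clients. The standard accelerated methods rely on some agreement about time, such as global rounds, a fixed update order or a common clock.

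\swift \citep{swift} has no such agreement. It combines two features. Its averaging is \emph{one-sided}, so only the active client's model changes. It is also \emph{periodic in a local counter}, so each client averages once per $H$ of its own random activations. One-sided averaging is a Gauss--Seidel step, and Gauss--Seidel can be accelerated by over-relaxation when the update order is fixed. Local counters make the order nearly fixed for a while, although they drift and neighbors keep overtaking each other. This suggests a question that, to our knowledge, has not been studied:
\begin{center}\emph{How much acceleration do \swift's unsynchronized counters allow?}\end{center}

We answer it up to constant factors. The method we analyze, \swift with \textbf{E}xtra \textbf{R}elaxation (\ours), drops the requirement that self-weights be positive. Our \textbf{\emph{main contributions}} are the following.
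\begin{list}{$\rhd$}{\leftmargin=0.2in \itemsep=0in}
\item \textbf{(1)} Prove that disagreement decays exponentially on the scale of $\tau=\max\{\lambda^{-2/3},\lambda^{-1}H^{-1/2}\}$ rounds, on every network and from any initial counters.
\item \textbf{(2)} Prove a matching lower bound for every period $H$ and every $\lambda\le1/4$. The gain is thus $\sqrt H$ up to $H\approx\lambda^{-2/3}$, and it stops growing there.
\item \textbf{(3)} Show that \emph{less} regular counters pass the $2/3$ barrier and reach square-root acceleration up to one logarithm.
\item \textbf{(4)} Carry the fixed-period gain over to non-convex stochastic training, keeping the optimal $\mathcal O(1/\sqrt{MT})$ leading term for batch size $M$ and $T$ iterations.
\end{list}

\section{Related Works}
\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Averaging method & Rounds & Coordination & Momentum\\
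\midrule
One-sided, random order & $\Theta(\lambda^{-1})$ & none & no\\
Over-relaxed, reshuffled order & $\mathcal O(\lambda^{-1})$ & global sweeps & no\\
Over-relaxed, fixed order & $\mathcal O(\lambda^{-1/2})$ & fixed order & no\\
Chebyshev gossip & $\mathcal O(\lambda^{-1/2})$ & global rounds & yes\\
\midrule
\textbf{\ours}, period $H$ & $\Theta(\lambda^{-2/3}+\lambda^{-1}H^{-1/2})$ & none & no\\
\textbf{\ours}, jittered counters & $\mathcal O(\lambda^{-1/2}\log(1/\lambda))$ & none & no\\
\bottomrule
\end{tabular}
\caption{Worst-case time scale of exponential convergence, in averaging steps per client.}
\end{table}

\head{Wait-Free Averaging and Learning.}
\citet{epp} analyze one-sided averaging under Poisson activation through the Dirichlet energy, and show that its time scale is $1/\lambda$. We use the same energy. \citet{wu} and \citet{zhoupu} study one-sided gradient methods with delays, the latter as block coordinate descent. These works use nonnegative weights. For synchronous decentralized SGD (D-SGD), \citet{koloskova} give a bound whose network terms scale with $1/\lambda$. \citet{tyurin} obtain optimal time complexities by a different design, which aggregates gradients at a pivot along spanning trees.

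\head{Successive Over-Relaxation (SOR).}
Over-relaxation is classical. \citet{young} proved square-root acceleration for consistent orderings, and \citet{kahan} treated arbitrary fixed orderings of Stieltjes matrices; see also \citet{varga}. A fixed order can be enforced locally, but only by having clients wait for their neighbors \citep{barbosa}. For independent or reshuffled orders, the bounds in \citet{oswald} are linear in the condition number. \swift's counters generate orders between these extremes, and we know of no earlier rate for them that improves on $1/\lambda$.

\head{Accelerated Gossip.}
Synchronous accelerated gossip attains $\lambda^{-1/2}$ \citep{scaman} and underlies recent stochastic methods \citep{kluger}. Continuized gossip \citep{even} accelerates asynchronous averaging, using a second vector, a time parameter available at all nodes, and simultaneous updates of both ends of an edge. Its non-convex extension \citep{nabli} has a leading term that depends on the network and does not improve with $n$. Our setting has none of these three resources.

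\section{Problem Formulation}
\head{Decentralized FL.}
There are $n\ge2$ clients minimizing $f=\frac1n\sum_if_i$. At iteration $t=0,1,\dots$, an active client $i_t$ is drawn uniformly and independently, and it can read its neighbors' current models. This is the model of \citet{swift} with uniform client influence, the case used in their experiments.

\head{Network.}
The weights $w_{ij}=w_{ji}\ge0$ ($i\ne j$) define a connected graph. Let $d_i=\sum_{j\ne i}w_{ij}$ and $D=\operatorname{diag}(d_i)$, and let $A$ be the Laplacian. We write $\norm x_D^2=x^\top Dx$ and measure disagreement by
\[\En(x)=\norm x_A^2=\sum_{\{i,j\}}w_{ij}|x_i-x_j|^2 .\]
The nonzero eigenvalues of $D^{-1}A$ are assumed to lie in $[\lambda,2]$, where $0<\lambda\le1$. Hence $\min_z\norm{x-z\one}_D^2\le\En(x)/\lambda$.

\head{Periodic Averaging.}
Client $i$ has a counter $\theta_i^t\in\{0,\dots,H-1\}$, which advances by one modulo $H$ when $i$ is active. The client \emph{averages} when its counter wraps around. This is \swift's communication set $\mathcal C_{H-1}$. \swift starts all counters at $0$. A \emph{round} is a block of $nH$ iterations, during which each client averages about once. Rounds appear only in the analysis.

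The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{\swift with Extra Relaxation (\ours)}
\head{A \ours Overview.}
Fix a damping parameter $\alpha>0$ and a step-size $\gamma$, and put $\omega=2/(1+\alpha)$. An active client $i$ takes the following steps.\\
\textbf{(1)} Compute a stochastic gradient at $x_i$ from a batch of size $M$, and add it to a buffer.\\
\textbf{(2)} Advance the counter. If it does not wrap, stop here.\\
\textbf{(3)} With $\widehat\nabla_i$ the mean of the $H$ buffered gradients, set
\begin{equation}\label{eq:alg}
x_i\leftarrow(1-\omega)x_i+\frac{\omega}{d_i}\Big(\sum_{j\ne i}w_{ij}x_j-\alpha\gamma\widehat\nabla_i\Big).
\end{equation}
\textbf{(4)} Empty the buffer and send $x_i$ to the neighbors.

\head{Negative Self-Weight.}
For $\alpha<1$ the self-weight $1-\omega$ is negative. The other difference from \swift is that gradients are applied at averaging steps only. \emph{Pure averaging} is the case $\gamma=0$, for which it suffices to consider scalar models. As in \swift, the mean of the models is not conserved. Theorem~\ref{thm:learn} shows that the objective being optimized is still $f$.

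\head{Jittered Counters.}
We also study a variant with $H=64^m$. For $l=1,\dots,m$, with probability $2^{-l}/H$ the active counter makes a \emph{jump of level $l$}, advancing by a uniform integer in $[1,8^l\sqrt H]$. Otherwise it advances by one. These draws are independent. The client again averages whenever the counter wraps modulo $H$. The mean increment lies in $[1,2]$, so a round still costs $\mathcal O(1)$ averaging steps per client in expectation. Counters are not jittered unless we say so.

\section{\ours Theoretical Analysis}
\head{Main Message.}
The number of rounds needed by fixed-period counters is of order
\[\tau:=\max\{\lambda^{-2/3},\ \lambda^{-1}H^{-1/2}\},\qquad\text{attained with}\quad\alpha=\lambda\tau .\]
We first record that both ingredients are necessary.

\begin{proposition}[Obstructions on Every Network]\label{prop}
Let $\lambda$ be the exact spectral gap. Suppose that $R$ rounds of pure averaging halve the expected disagreement from every $x^0$. Then:
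\textbf{(a)} $R\ge c\alpha/\lambda$, so $R\ge c/\lambda$ if the self-weight is nonnegative;
\textbf{(b)} $R\ge c/\lambda$ if $H=1$;
\textbf{(c)} $R\ge c/\sqrt\lambda$.
Parts (a) and (c) also hold for jittered counters.
\end{proposition}

Our main tool concerns a forced version of the dynamics. When client $i$ averages at iteration $t$, its value changes by
\begin{equation}\label{eq:forced}
\Delta^t=-\frac\omega{d_i}\big((Ax^t)_i-F^t\big).
\end{equation}
At other iterations $\Delta^t=0$.

\begin{lemma}[Overtaking Error Bound]\label{lem:key}
Let $F^t\equiv F$ be constant, and fix any initial values and counters. For an integer $R\ge6$, put $T=nHR$, $\delta=R^{-1/2}+H^{-1/2}$, and
\[Q=\E\sum_{t<2T}d_{i_t}(\Delta^t)^2,\qquad W=\alpha Q+\max_{t\le2T}\E\En(x^t),\qquad \bar m=\frac1T\sum_{T\le t<2T}\E x^t .\]
Let $N_i$ be the expected number of averaging steps of client $i$ in $[T,2T)$. For every $\phi\in\R^n$,
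\[\Big|R\,\phi^\top A\bar m-F\sum_i\phi_iN_i\Big|\le C\norm\phi_D\sqrt{R\delta W}+C\big(\norm\phi_A+\alpha\norm\phi_D\big)\sqrt{RQ}.\]
\end{lemma}

\head{Remark.}
Two neighbors fail to alternate $\mathcal O(R\delta)$ times in expectation. These failures come in bursts and are correlated with the models. The lemma nevertheless charges only the square root of their number. We split each failure into a term that cancels forward in time and one that nearly cancels backward in time, in the spirit of \citet{lyons}.

\begin{theorem}[Consensus Rate of \ours]\label{thm:upper}
Let $\alpha=\lambda\tau$. On every network, and from all initial values and counters, pure averaging satisfies
\[\E\En(x^t)\le C\exp\Big(-\frac{c\,t}{nH\tau}\Big)\En(x^0)\qquad\text{for all }t\ge0 .\]
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For every $H\ge1$ and $\lambda\in(0,1/4]$, there are a network with spectral gap $\lambda$ and a nonconstant $x^0$ with the following property. If all counters start at $0$, then for every $\omega\in\R$ pure averaging satisfies
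\[\E\En(x^t)\ge\tfrac12\En(x^0)\qquad\text{for all }t\le nH\lfloor c\tau\rfloor .\]
\end{theorem}

\begin{theorem}[Consensus Rate with Jittered Counters]\label{thm:jitter}
Let $H=64^m\ge C\lambda^{-3}$ and $\tau'=\lambda^{-1/2}\log_2(4/\lambda)$. With jittered counters and $\alpha=\lambda\tau'$, the bound of Theorem~\ref{thm:upper} holds with $\tau'$ in place of $\tau$.
\end{theorem}

\head{Consensus Rate Remarks.}
\textbf{(1)} The exponent $2/3$ has a simple interpretation. Two counters that start together are still trading places at rate $R^{-1/2}+H^{-1/2}$ after $R$ rounds. Each trade acts as friction, and friction $\delta$ forces $\delta/\lambda$ rounds. Solving $R\approx\delta/\lambda$ gives $R\approx\tau$.
\textbf{(2)} Jumps help because they quickly separate counters that are nearly tied.
\textbf{(3)} The savings are in messages. Since $H\tau\ge1/\lambda$, the number of activations is not reduced. In training, these activations compute gradients that are needed anyway, as we now show.

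\begin{assumption}[Smoothness]\label{as:1}
Each $f_i$ is $L$-smooth, all clients start at the same $x^0$, and $\Delta_f:=f(x^0)-\inf f<\infty$.
\end{assumption}
\begin{assumption}[Noise and heterogeneity]
Samples are independent of each other and of the activations. Single-sample gradients are unbiased with variance at most $\sigma^2$. Also, $\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for all $x$.
\end{assumption}
\begin{assumption}[Balanced weights]\label{as:3}
$\frac12\le d_i\le1$ for all $i$.
\end{assumption}

\begin{theorem}[Convergence Rate of \ours]\label{thm:learn}
Under Assumptions \ref{as:1}--\ref{as:3}, start all counters at $0$ and run $T=nHR$ iterations with $\alpha=\lambda\tau$ and the step-size \eqref{eq:gamma}. Let $\hat x$ be the average model at a random iteration before $T$, specified in the proof. Then
\[\E\norm{\nabla f(\hat x)}^2\le C\bigg[\sqrt{\frac{L\Delta_f\sigma^2}{MT}}+\bigg(\frac{L\Delta_f\big(\tau\zeta+\sigma\sqrt{\tau/(MH)}\big)}{R}\bigg)^{2/3}+\frac{L\Delta_f\tau}{R}\bigg].\]
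\end{theorem}

\head{Communication Complexity Remarks.}
\textbf{(1)} The first term is the optimal rate for $MT$ samples \citep{arjevani}, with no network factor.
\textbf{(2)} Replacing $\tau$ by $1/\lambda$ gives the bound of \citet{koloskova} for $R$ synchronous rounds of D-SGD with batch size $MH$.
\textbf{(3)} For a target accuracy $\varepsilon$, choose $R$ from the second term and then $H$ from the first. This gives $H\asymp\varepsilon^{-1/2}$ as $\varepsilon\to0$, and hence the following.

\begin{corollary}[Communication at the Optimal Sample Complexity]
Let $\sigma,\zeta>0$. For all sufficiently small $\varepsilon$, \ours attains $\E\norm{\nabla f(\hat x)}^2\le\varepsilon$ with $\mathcal O(L\Delta_f\sigma^2\varepsilon^{-2})$ samples in total and $\mathcal O(\lambda^{-2/3}L\Delta_f\zeta\varepsilon^{-3/2})$ rounds. On a ring, the network factor is $n^{4/3}$, against $n^2$ in the D-SGD bound.
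\end{corollary}

\section{Conclusion}
Local counters supply enough regularity to accelerate wait-free averaging. With a fixed period, the worst-case gain is of order $\min\{\sqrt H,\lambda^{-1/3}\}$, and jittered counters give nearly the full square root. Our results are theoretical. They assume equal activation rates, reads without delay, and a known lower bound on the gap. We do not know whether the lower bound already holds on the ring, or whether the logarithm in Theorem~\ref{thm:jitter} is needed.

\appendix
\begin{center}\bf\LARGE Supplementary Material\end{center}

\section{Additional Properties}
\head{Energy Identities.}
If client $i$ averages at iteration $t$, then \eqref{eq:forced} and $2/\omega=1+\alpha$ give
\begin{align}
\big(A(x^t+x^{t+1})\big)_i&=2F^t-\alpha d_i\Delta^t,\label{eq:mid}\\
\En(x^{t+1})-\En(x^t)&=2F^t\Delta^t-\alpha d_i(\Delta^t)^2.\label{eq:energy}
\end{align}
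Pure averaging therefore never increases $\En$. In the notation of Lemma~\ref{lem:key}, it has $\alpha Q=\En(x^0)-\E\En(x^{2T})$ and $W\le2\En(x^0)$.

\head{Displacement.}
In any $R$ rounds, a client averages between $R-1$ and $R+1$ times in expectation. The total over all clients is always at most $n(R+1)$. Let $V_i$ be the expected total variation of $x_i$ during the first $2R$ rounds, for any $R\ge1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:disp}
\norm{\E x^t-\E x^{t'}}_D^2\le\sum_id_iV_i^2\le CRQ\qquad(t,t'\le2T).
\end{equation}
With jittered counters, a client averages at most $2R+1$ times per $R$ rounds in expectation, so \eqref{eq:disp} remains true.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $x^0$ be an eigenvector of $D^{-1}A$ for $\lambda$, with $\norm{x^0}_D=1$. Halving forces $(x^0)^\top D\,\E x^t\le2^{-1/2}$. Part (a) follows from \eqref{eq:disp} and $Q\le\lambda/\alpha$. For (b), note that $\E x^t=(1-\omega\lambda/n)^tx^0$.

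For (c), part (a) lets us assume $\alpha\le\sqrt\lambda/2$. We use the determinant argument of \citet{kahan}. On $\R^n/\R\one$, each averaging step has determinant $1-\omega$, and $|1-\omega|\ge e^{-3\alpha}$. By the AM--GM and Jensen inequalities, the expected final energy, averaged over an $\En$-orthonormal basis of starting vectors, is at least $e^{-C\alpha R}$. Hence $R\ge c/\alpha$.
\end{proof}

\section{Proofs of the Main Theorems}
\subsection{Proof of Theorem~\ref{thm:upper}}
Let $E=\En(x^0)>0$. Decompose $x^0$, modulo constants, along the spectral bands $[2^k\lambda,2^{k+1}\lambda)$, $k\ge0$, of $D^{-1}A$. Let $\phi$ be the component in one band, and put $r=2^k$, $a=r\lambda\le2$ and $\rho=\En(\phi)/E$. Then $\norm\phi_D^2\le\rho E/a$, and by \eqref{eq:disp},
\[\phi^\top A\bar m\ge\rho E-\norm{D^{-1}A\phi}_D\norm{\bar m-x^0}_D\ge\rho E-C\sqrt{a\rho E}\sqrt{RQ}.\]
Lemma~\ref{lem:key} with $F=0$ gives
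\begin{equation}\label{eq:band}
R\sqrt{\rho E}\le C\sqrt{R\delta E/a}+C\sqrt{RQ}\,\big(R\sqrt a+1+\alpha/\sqrt a\big).
\end{equation}

\head{Choosing a Band.}
Some band has $\rho\ge c_0r^{-1/7}$, where $c_0=1-2^{-1/7}$, because these thresholds sum to one. Use this band and $R=\lceil C_1\tau r^{-4/7}\rceil$, with $C_1\ge12$. Since $\tau r^{-4/7}\ge\lambda^{-2/3}(\lambda/2)^{4/7}\ge\frac12$, we have $6\le R\le2C_1\tau r^{-4/7}$. Moreover $a\rho\ge c_0\lambda r^{6/7}$, so
\[\frac{\delta}{Ra\rho}\le\frac1{c_0C_1^{3/2}\lambda\tau^{3/2}}+\frac1{c_0C_1\lambda\tau\sqrt H}\le\frac2{c_0C_1}.\]
Fix $C_1$ so large that the first term on the right of \eqref{eq:band} is at most half of the left side. Then
\[R\rho E\le CQ\,(R^2a+1+\alpha^2/a)\le CQ\,\lambda\tau^2r^{-1/7}.\]
The last step uses $\alpha^2/a=\lambda\tau^2/r$ and $\lambda\tau^2r^{-1/7}\ge\frac12$. Thus $\alpha Q\ge c_1RE/\tau$ for an absolute $c_1>0$, and
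\[\E\En(x^{2T})\le e^{-c_1R/\tau}E .\]

\head{Iterating.}
Repeat the argument from the state reached, choosing $R$ anew each time. This defines times $0=t_0<t_1<\cdots$, where $t_{l+1}$ is known at $t_l$ and $t_{l+1}-t_l\le CnH\tau$. The sequence $\exp(c_1t_l/(2nH\tau))\,\En(x^{t_l})$ is a supermartingale. The last index with $t_l\le t$ is a bounded stopping time. Optional stopping and the monotonicity of $\En$ prove the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\head{The Network.}
Take two groups, each consisting of $N$ pairs of clients, so $n=4N$. A client gives weight $\frac12$ to its partner. It spreads weight $\frac{1-\lambda}2$ evenly over the rest of its group, and weight $\frac\lambda2$ evenly over the other group. Thus $D=I$. The vector $\psi$ that equals $\pm1$ on the two groups has eigenvalue $\lambda$. Differences within pairs have eigenvalue $\frac32$, and all remaining nonzero eigenvalues exceed $\frac12$.

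Take $x^0=\psi$ and let $m=\E\psi^\top x/n$. At every time,
\begin{equation}\label{eq:m}
\E\En(x)\ge n\lambda m^2=m^2\En(x^0).
\end{equation}
Put $K=2\lfloor c_2\tau\rfloor$ with $c_2$ small. We may assume $K\ge2$. If $\omega\notin(0,2)$, the energy never decreases. If $\alpha>1$, then \eqref{eq:disp} gives $|m-1|^2\le CK\lambda\le Cc_2$ during the first $K$ rounds, which suffices. So let $0<\alpha\le1$.

Activate the clients by independent Poisson clocks of rate $H$. The averaging times of each client then form a renewal process, whose gaps are Gamma with shape $H$ and rate $H$.

\head{Symmetrizing at Ties.}
Let $y$ follow the same dynamics as $x$, with one addition: whenever two partners have equal counters, both of their values are replaced by their mean. Given the current state, the expectation of $\psi^\top x$ after any number of further iterations is linear in the values. It is also invariant under exchanging the values of two tied partners. Inserting the replacements one iteration at a time shows that $\E\psi^\top y(t)/n=m(t)$.

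Removing a gap $h$ between partners lowers $\En$ by $\frac34h^2$. Fix a pair $\{1,2\}$ in the positive group. By \eqref{eq:energy} and symmetry among the $2N$ pairs, its removed gaps and averaging steps satisfy
\begin{equation}\label{eq:budget}
\E\Big[\tfrac34\sum h^2+\alpha\sum\Delta^2\Big]\le2\lambda .
\end{equation}

\head{Concentration of the Outside Field.}
Write $(Ay)_1=y_1-\frac12y_2-\frac12\beta$. The field $\beta$ is a convex combination of values outside the pair, with weights $\mathcal O(1/N)$. By symmetry, $b(t):=\E\beta(t)=(1-2\lambda)m(t)$.

Let $C'$ denote constants depending only on $H$ and $K$, and let $t\le K+1$. An activation updates a pair by a linear function of its two values and its field. The coefficients are bounded and depend only on that pair's clocks. Gr\"onwall's inequality gives $\E y_i(t)^2\le C'$. Now resample the clocks of one pair, and let $\mathcal D(t)$ be the largest mean squared change in a value outside that pair. Every field changes by at most $2\mathcal D(t)+C'N^{-2}$ in mean square, so $\mathcal D(t)\le C'\int_0^t(\mathcal D+N^{-2})$. Hence $\mathcal D(t)\le C'N^{-2}$, and the Efron--Stein inequality gives $\operatorname{Var}\beta(t)\le C'/N$.

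The expected sum of $(\beta-b)^2$ over the activations of client 1 up to time $K+1$ equals $H\int_0^{K+1}\operatorname{Var}\beta$. Choose $N$, independently of $\omega$, so that this is at most $\lambda$.

\head{Friction from Ties.}
Count time $0$ as an averaging time. Call consecutive averaging times $u<u'$ of client 1 \emph{good} if:
\begin{itemize}\itemsep0pt
\item client 2 averages at most twice in $(u,u')$;
\item the pair's next averaging step after $u'$ is made by client 1;
\item either $u=0$, or client 2 does not average strictly between client 1's previous averaging time and $u$.
\end{itemize}
If one partner averages twice in a row, the counters are tied at some time in between. Write $g=y_1-y_2$, and use $\mp$ for values just before and after an averaging step. For a good pair, $g^-(u)=0$, and $g^+(u')$ is a gap that gets removed. If $u>0$, then \eqref{eq:mid} gives
\[y_1^+(u)=\beta(u)-\alpha\Delta(u),\qquad y_1^-(u')=\beta(u')-g^+(u')-\alpha\Delta(u').\]
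If $u=0$, the first identity is replaced by $y_1(0)=\beta(0)+2\lambda$. Between $u$ and $u'$, the value $y_1$ moves only by halves of at most three removed gaps. Each gap and each step is involved in at most two good pairs. Since $\alpha^2\le\alpha$, \eqref{eq:budget} and our choice of $N$ yield
\begin{equation}\label{eq:good}
\E\sum_{\text{good},\ u'\le K+1}|b(u')-b(u)|^2\le C\lambda .
\end{equation}

\head{Frequency of Good Pairs.}
Put $\eta=1/(40\sqrt H)$, $\kappa_0=1$, and $\kappa_k=\sqrt{\min\{k,H\}}$ for $k\ge1$. By Stirling's formula, the $k$-th averaging time has density at least $c\sqrt{H/k}$ within $\frac12\sqrt{k/H}$ of $k$. In particular, a gap has density at least $c/\eta$ on $[1-4\eta,1+4\eta]$. Also, the renewal density is at least $c/(\eta\kappa_k)$ within $8\eta\kappa_k$ of $k$. For $k\le H$ this comes from the $k$-th time alone. For $k>H$, sum over the indices in $[k,k+\frac14\sqrt{k/H}]$.

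Let $k\ge2$, $|u-k|\le2\eta\kappa_k$ and $|u'-u-1|\le2\eta$. The pair $(u,u')$ is good if the two clients have consecutive averaging times located as follows:
\begin{align*}
\text{client 1: }&(u-1-\eta,\,u-1),\quad u,\quad u',\quad(u'+1-\eta,\,u'+1);\\
\text{client 2: }&(u-1-3\eta,\,u-1-2\eta),\quad(u,\,u+\eta),\quad(u'-\eta,\,u'),\quad(u'+1,\,u'+1+\eta).
\end{align*}
All gaps here lie within $4\eta$ of $1$. By independence, good pairs have intensity at least $c/(\eta\kappa_k)^2$ at $(u,u')$. The same holds for $k=1$, with the first entry of each list replaced by time $0$. For $u=0$, keep only the last two entries of each list. This gives intensity at least $c/\eta$ on $|u'-1|\le2\eta$.

\head{Chaining.}
Let $U_0=0$ and $U_k=k+\eta(\kappa_kZ+Z_k)$ for $k\ge1$, where $Z,Z_1,Z_2,\dots$ are independent and uniform on $[0,1]$. The density of $U_1$ is at most $1/\eta$. For $k\ge1$, the pair $(U_k,U_{k+1})$ lies in the $k$-th region above and has density at most $1/(\eta^2\kappa_k)$. The regions are disjoint and $b$ is deterministic, so \eqref{eq:good} gives
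\[\sum_{k<K}\kappa_k^{-1}\,\E|b(U_{k+1})-b(U_k)|^2\le C\lambda .\]
By Cauchy--Schwarz, $\E|b(U_K)-b(0)|^2\le C\lambda K\kappa_K\le Cc_2$. For small $c_2$, there is thus a time $t\ge K$ with $m(t)\ge0.9$. By \eqref{eq:m} and monotonicity, $\E\En(x(K))\ge0.81\,\En(x^0)$.

The number of iterations by time $K$ is Poisson with mean $nHK$, and is independent of the sequence of active clients. For large $N$, it exceeds $nHK/2$ with probability at least $0.99$. Hence $\E\En(x^{nHK/2})\ge0.8\,\En(x^0)$.\qed

\subsection{Proof of Theorem~\ref{thm:jitter}}
We use the notation from the proof of Theorem~\ref{thm:upper}. There are at most $\Lambda=\log_2(4/\lambda)$ bands, so one has $\rho\ge\frac14\max\{1/\Lambda,1/r\}$. Then $a\rho\ge\lambda/4$. Take $R=\lceil C_1/\sqrt{a\rho}\rceil\le4C_1/\sqrt\lambda$, which is at most $2^m$ by the assumption on $H$. Lemma~\ref{lem:jitter} replaces \eqref{eq:band} by
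\[R\sqrt{\rho E}\le C\sqrt{(E+Q/R)/a}+C\sqrt{RQ}\,\big(R\sqrt a+1+\alpha/\sqrt a\big).\]
For large $C_1$, the term $C\sqrt{E/a}$ is absorbed by the left side. This leaves
\[RE\le CQ\big(\rho^{-2}+\alpha^2/(a\rho)\big)\le CQ\Lambda^2 .\]
Thus $\alpha Q\ge cRE/\tau'$ with $R\le C\tau'$, and we iterate as before.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}
Let $s^2=\sigma^2/(MH)$ and $B=\zeta^2+s^2/\tau$. Let $\kappa$ be a small absolute constant, on which $c$ and $C$ below do not depend. Take
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\frac{\kappa^2}{L\tau},\ \Big(\frac{n\Delta_f}{Ls^2R}\Big)^{1/2},\ \Big(\frac{\Delta_f}{L^2\tau^2BR}\Big)^{1/3}\Big\}.
\end{equation}
Split time into epochs of $\ell$ rounds, where $\ell$ is even and $\kappa\le\gamma L\ell\le2\kappa$. Then $\tau/\ell\le\gamma L\tau/\kappa\le\kappa$. Let $z_k$ be the average model $\bar x=\frac1n\sum_ix_i$ at the start of epoch $k$. The output $\hat x$ is $z_k$ for a uniformly random $k$ with $0\le k<\lceil R/\ell\rceil$. For the analysis, let the last epoch run to completion.

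Buffered samples have no effect until they are applied, so we regard them as drawn at that moment. Update \eqref{eq:alg} is \eqref{eq:forced} with $F^t=-\alpha\gamma\widehat\nabla_i$. At an averaging step in epoch $k$, write
\[\widehat\nabla_i=\nabla f(z_k)+\big(\nabla f_i(z_k)-\nabla f(z_k)\big)+r^t+\xi^t,\]
where $r^t=\nabla f_i(x_i^t)-\nabla f_i(z_k)$ and the noise $\xi^t$ has variance at most $s^2$. Define
\[G_k=\E\norm{\nabla f(z_k)}^2,\qquad \Omega_k=\max_t\frac{\E\En(x^t)}{n\lambda},\qquad P_k=\frac1{n\ell}\,\E\sum_t\norm{r^t}^2 .\]
Here $t$ ranges over epoch $k$, and maxima include both endpoints. A symbol without the index $k$ denotes the average over epochs.

\head{Bounding the Disagreement.}
The models are linear in the forcing. Starting from time $0$, apply Lemma~\ref{lem:resp}(iii) to the noise and (ii) to the other terms. The squared norms of $\nabla f_i(z_k)$ have expected sum at most $2n(G_k+\zeta^2)$ per round. Summing the geometric weights, and using $\tau\le\ell$, gives
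\begin{equation}\label{eq:Omega}
\Omega\le C\gamma^2\tau^2(G+B)+C\gamma^2\ell^2P .
\end{equation}

\head{Bounding the Motion of the Mean.}
Within epoch $k$, linearity gives
\[\bar x^t=z_k-\gamma U^t\nabla f(z_k)+\Xi^t+e^t .\]
Here $U^t$ is the mean of the response to $h\equiv1$ in Lemma~\ref{lem:resp}, and $\Xi^t$ is the mean of the response to the noise. By that lemma, $|U^t|\le C\ell$ and $\E\norm{\Xi^t}^2\le C\gamma^2\ell s^2/n$. Given the history before the epoch, $\Xi^t$ has mean zero, and the final $U^t$ has mean at least $c\ell$.

It remains to bound $e^t$. The forces $F_i=-\alpha\gamma(\nabla f_i(z_k)-\nabla f(z_k))$ sum to zero. Hence $AY=F$ has a solution with $\En(Y)\le2n\alpha^2\gamma^2\zeta^2/\lambda$. Under these forces, $x-Y$ evolves by pure averaging. Applying part (iv) to this evolution and part (i) to $r^t$ gives
\begin{equation}\label{eq:V}
V_k:=\max_t\E\norm{e^t}^2\le C\big(\Omega_k+\gamma^2\tau^2\zeta^2+\gamma^2\ell^2P_k\big).
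\end{equation}

\head{Bounding $P$.}
A model is constant over the $H$ activations that lead to its averaging step. So the sum of $\norm{x^t_{i_t}-z_k}^2$ over the averaging steps of the epoch is at most $1/H$ times the same sum over all its iterations, plus $\sum_i\norm{x_i-z_k}^2$ at its start. Also, $i_t$ is independent of the past, and $\sum_i\norm{x_i-\bar x}^2\le2\En(x)/\lambda$. Therefore
\[P\le CL^2\big(\Omega+V+\gamma^2\ell^2G+\gamma^2\ell s^2/n\big).\]
Insert \eqref{eq:Omega} and \eqref{eq:V}, and absorb the resulting term $C\kappa^2P$. This gives
\begin{equation}\label{eq:P}
P\le C\big(\kappa^2G+L^2\gamma^2\tau^2B+L\gamma s^2/n\big).
\end{equation}

\head{Finishing the Bound.}
By smoothness,
\[\E f(z_{k+1})\le\E f(z_k)-c\gamma\ell G_k+\sqrt{G_kV_k}+CL\big(\gamma^2\ell^2G_k+\gamma^2\ell s^2/n+V_k\big).\]
For small $\kappa$, Young's inequality and summation over epochs give
\[G\le C\Big(\frac{\Delta_f}{\gamma R}+\frac{L\gamma s^2}n+\frac V{\gamma^2\ell^2}\Big).\]
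By \eqref{eq:Omega} and \eqref{eq:V}, $V/(\gamma\ell)^2\le C(\kappa^2G+\kappa^{-2}L^2\gamma^2\tau^2B+P)$. Use \eqref{eq:P} and absorb $C\kappa^2G$ to obtain
\[G\le C\Big(\frac{\Delta_f}{\gamma R}+\frac{L\gamma s^2}n+\kappa^{-2}L^2\gamma^2\tau^2B\Big).\]
Substituting \eqref{eq:gamma} proves the theorem.\qed

\section{Additional Lemmas}
\begin{lemma}\label{lem:jitter}
With jittered counters, $F=0$ and $6\le R\le2^m$, the quantities of Lemma~\ref{lem:key} satisfy
\[R\,|\phi^\top A\bar m|\le C\norm\phi_D\sqrt{W+Q/R}+C\big(\norm\phi_A+\alpha\norm\phi_D\big)\sqrt{RQ}.\]
\end{lemma}

\begin{lemma}\label{lem:resp}
Let $\alpha=\lambda\tau$ and $\frac12\le d_i\le1$, with arbitrary initial counters. Except in (iv), run \eqref{eq:forced} from $x^0=0$ with $F^t=\alpha h^t$, where $h^t=0$ at iterations without averaging. Let $\ell\ge1$ be an integer and $t\le nH\ell$.
\begin{enumerate}\itemsep0pt
\item[(i)] Always, $\En(x^t)\le4\alpha\sum_{t'<t}|h^{t'}|^2$ and $|\bar x^t|^2\le\frac{C\ell}n\sum_{t'<t}|h^{t'}|^2$.
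\item[(ii)] If $h$ does not anticipate future activations, then $\E\En(x^t)\le C\alpha\sum_{t'<t}e^{-c(t-t')/(nH\tau)}\E|h^{t'}|^2$.
\item[(iii)] If, given all activations, $h$ is a martingale difference sequence with variances at most $s^2$, then $\E\En(x^t)\le4n\alpha s^2$ and $\E|\bar x^t|^2\le C\ell s^2/n$.
\item[(iv)] Pure averaging from any $x^0$ satisfies $\E|\bar x^t-\bar x^0|^2\le C\En(x^0)/(n\lambda)$.
\item[(v)] If $h=1$ at all averaging steps and $\ell\ge C\tau$ is even, then $\E\bar x^{nH\ell}\ge c\ell$.
\end{enumerate}
\end{lemma}

\section{Lemma Proofs}
\subsection{Proof of Lemma~\ref{lem:key}}
Let $a_i^t$ indicate that $i$ averages at iteration $t$. For an edge $\{i,j\}$, write $g^t=x_i^t-x_j^t$ and
\[J^\pm_{ij}=\sum_{T\le t<2T}(a_i^t\pm a_j^t)(g^t+g^{t+1}).\]
Multiply \eqref{eq:mid} by $\phi_i$ and sum over the averaging steps in $[T,2T)$:
\begin{equation}\label{eq:test}
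\sum_{\{i,j\}}w_{ij}\Big(\frac{\phi_i-\phi_j}2\,\E J_{ij}^++\frac{\phi_i+\phi_j}2\,\E J^-_{ij}\Big)=2F\sum_i\phi_iN_i-\alpha\phi^\top D\,\E(x^{2T}-x^T).
\end{equation}
By \eqref{eq:disp}, the last term is at most $C\alpha\norm\phi_D\sqrt{RQ}$ in absolute value.

\head{Bounding $J^+$.}
The counters satisfy
\begin{equation}\label{eq:counter}
Ha_i^t=1\{i_t=i\}-(\theta_i^{t+1}-\theta_i^t).
\end{equation}
Since $i_t$ is independent of $g^t$ and $0\le\theta_i^t<H$, summation by parts gives
\[\Big|\E J_{ij}^+-\frac4{nH}\sum_{T\le t<2T}\E g^t\Big|\le C\big(\E|g^T|+\E|g^{2T}|+V_i+V_j\big).\]
By Cauchy--Schwarz and \eqref{eq:disp}, the $J^+$ part of \eqref{eq:test} equals $2R\phi^\top A\bar m$ up to an error of $C\norm\phi_A(\sqrt W+\sqrt{RQ})$. This is within the claimed bound, because $\norm\phi_A^2\le2\norm\phi_D^2$ and $R\delta\ge1$.

\head{A Backward Martingale.}
The $\sigma$-fields $\G_t=\sigma(\theta^t,i_t,i_{t+1},\dots)$ decrease with $t$. Put
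\[u^t=\E[x^t\mid\G_t],\qquad \tilde u^{t+1}=\E[x^{t+1}\mid\G_t],\qquad \xi^t=\tilde u^{t+1}-u^{t+1}.\]
Then $\xi^t$ is $\G_t$-measurable and $\E[\xi^t\mid\G_{t+1}]=0$. The update at iteration $t$ is a $\G_t$-measurable affine map, so it sends $u^t$ to $\tilde u^{t+1}$. By \eqref{eq:energy}, it does not increase $\Phi(x)=\En(x)-2F\one^\top x$. Since $\E\Phi(\tilde u^{t+1})=\E\Phi(u^{t+1})+\E\En(\xi^t)$, we get
\[\sum_{t<2T}\E\En(\xi^t)\le\Phi(x^0)-\E\Phi(u^{2T})\le\Phi(x^0)+2F\,\E\one^\top x^{2T}=\alpha Q+\E\En(x^{2T})\le W.\]
For an edge $\{i,j\}$, put $v^t=u_i^t-u_j^t$, $\eta^t=\xi_i^t-\xi_j^t$, and
\[\Gamma_{ij}=\E(g^T)^2+\E(g^{2T})^2+\frac1T\sum_{T\le t<2T}\E(g^t)^2+\sum_{t<2T}\E(\eta^t)^2 .\]
Then $\sum w_{ij}\Gamma_{ij}\le4W$ and $\sum w_{ij}(\phi_i+\phi_j)^2\le2\norm\phi_D^2$. The lemma will therefore follow from
\begin{equation}\label{eq:goal}
|\E J_{ij}^-|\le C\sqrt{R\delta\,\Gamma_{ij}} .
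\end{equation}

\head{Reduction to Ties.}
Cut $\{T,\dots,2T\}$ between $t$ and $t+1$ whenever $i$ or $j$ averages at iteration $t$. On each resulting interval $I$, $g$ has a constant value $g_I$. Let $t_I=\min I-1$ be the iteration that opens $I$. Let $Y_I$ be $+1$ if $i$ opens $I$ and $-1$ if $j$ does. Define $Y_I'$ in the same way for the client that closes $I$. Set $Y_I=0$ for the first interval and $Y_I'=0$ for the last. Then
\[J^-_{ij}=\sum_I(Y_I+Y_I')g_I .\]
A time $t$ is a \emph{tie} if $\theta_i^t=\theta_j^t$. An interval is \emph{tied} if it contains a tie, and \emph{inner} if it is neither first nor last.

In an untied inner interval, the opener's counter stays below the other one, so $Y_I+Y_I'=0$. Untied first and last intervals contribute at most $|g^T|+|g^{2T}|$. In a tied interval, $g_I$ is known at the first tie, and $Y_I'$ has conditional mean zero there by symmetry. It remains to bound $\E\sum_{I\text{ tied}}Y_Ig_I$.

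Whether iteration $t$ opens a tied interval, and with which sign, is $\G_t$-measurable. Inside the expectation we may thus replace $g_I$ by
\begin{equation}\label{eq:split}
\tilde u_i^{t_I+1}-\tilde u_j^{t_I+1}=v^{t_I^*}+\Sigma_I,\qquad \Sigma_I=\sum_{t_I\le t<t_I^*}\eta^t,
\end{equation}
where $t_I^*$ is the last tie in $I$. The identity holds because $v^t=v^{t+1}+\eta^t$ whenever $t$ and $t+1$ lie in the same interval.

\head{Counting Tied Intervals.}
Label the activations of $i$ and $j$ by $+1$ and $-1$. Let $S_k$ be the sum of the first $k$ labels, and let $\nu_t$ be the number of labels before iteration $t$. Then $S$ is a simple random walk, independent of $(\nu_t)$. Ties correspond to one residue class of $S$ modulo $H$.

A tied inner interval contains at least $H$ labels, counting the closing one. Indeed, if the tie is at counter value $l$, the opener was activated $l$ times before it, and the closer is activated $H-l$ times after it.

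Condition on $(\nu_t)$, and let $k_1<k_2<\cdots$ be the label counts at the first ties of the $K$ tied intervals. These are stopping times of $S$, and $k_{l+2}\ge k_l+H$. Each range $[k_l,k_l+H)$ contains at least $c\sqrt H$ returns to $S_{k_l}$ in expectation, counting $k_l$ itself. By unimodality of the binomial law, $S_k$ lies in a given residue class with probability at most $C((k+1)^{-1/2}+H^{-1})$. Sum this over $k\le\nu_{2T}+H$ and use $\E\nu_{2T}=4HR$. We obtain $\sqrt H\,\E K\le C(\sqrt{HR}+R)$, that is, $\E K\le CR\delta$.

\head{Bounding the Term $\Sigma_I$.}
Define $\Sigma_I$ for every tied interval, including the first. For $t<t'$, the terms $\eta^t$ and $\eta^{t'}$ occur in the same $\Sigma_I$ exactly when $t+1$ and $t'+1$ share an interval that has a tie at or after $t'+1$. This event and $\eta^{t'}$ are $\G_{t+1}$-measurable. The cross terms therefore vanish, and $\E\sum_I\Sigma_I^2\le\sum_t\E(\eta^t)^2\le\Gamma_{ij}$. Consequently,
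\[\Big|\E\sum_{I\text{ tied}}Y_I\Sigma_I\Big|\le\sqrt{\E K\cdot\Gamma_{ij}}\le C\sqrt{R\delta\,\Gamma_{ij}} .\]

\head{Bounding the Term $v^{t_I^*}$.}
Let $I(t)$ be the interval containing $t$. Let $\ell_t$ indicate that $t$ is the last tie of $I(t)$, which is a $\G_t$-measurable event. With $y_t=\E[Y_{I(t)}\mid\G_t]$, the remaining part of \eqref{eq:split} contributes $\E\sum_t\ell_tv^ty_t$. Tied inner intervals contain at least $H$ labels, so by Jensen's inequality,
\[\E\sum_t\ell_t(v^t)^2\le\E\sum_{I\text{ tied}}g_I^2\le\E(g^T)^2+\E(g^{2T})^2+\frac2{nH}\sum_{T\le t<2T}\E(g^t)^2\le2R\,\Gamma_{ij}.\]
By Cauchy--Schwarz, \eqref{eq:goal} now follows once we show
\begin{equation}\label{eq:y}
\E\sum_t\ell_ty_t^2\le CR^{-1/2}.
\end{equation}

Suppose $t$ is a tie. Let $B_t$ be the event that $I(t)$ is not the first interval and that $[0,t_{I(t)}]$ contains no tie. If $Y_{I(t)}\ne0$ and $B_t$ fails, exchange the labels between the first tie in $[0,t]$ and time $t$. This is a measure-preserving involution. It fixes $\theta^t$ and the future activations, and it reverses $Y_{I(t)}$. Hence $|y_t|\le\Pr(B_t\mid\G_t)$ at ties.

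Let $\mathcal H_t$ be generated by $\G_t$, $N=\nu_t$ and $b=S_N$. Given $\mathcal H_t$, the first $N$ labels are in uniformly random order. Fewer than $2H$ labels occur in iterations $t_{I(t)},\dots,t-1$. So $B_t$ implies $S_k\ne b$ for $0\le k\le N-2H$.

Assume $N\ge6H$. The case $b=0$ is then impossible, and by symmetry we take $b>0$. Avoiding $b$ requires $z:=b-S_{N-2H}>0$. Put $k_0=(N-2H+b-z)/2$, which is at least $N/6$. Given $z$, the reflection principle shows that $b$ is avoided with probability
\[1-\binom{N-2H}{k_0+z}\Big/\binom{N-2H}{k_0}=1-\prod_{l=1}^z\Big(1-\frac b{k_0+l}\Big)_+\le\frac{6bz}N .\]
Since $z$ is a sum of $2H$ labels drawn without replacement, $\E[|z|\mid\mathcal H_t]\le2Hb/N+\sqrt{2H}$. With $q=|b|\sqrt{2H}/N$, we get
\[p_t:=\Pr(B_t\mid\mathcal H_t)\le\min\{1,\,6(q+q^2)\}\le12q .\]
At most one $t$ has $\ell_t1_{B_t}=1$, since it must lie in the interval containing the very first tie. Therefore
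\[\E\sum_t\ell_ty_t^2\le\E\sum_t\ell_tp_t^2=\E\sum_t\ell_t1_{B_t}p_t\le\Pr(\nu_T<HR)+\frac{12\sqrt{2H}}{HR}\,\E\max_{k\le\nu_{2T}}|S_k| .\]
The variable $\nu_T$ is binomial with mean $2HR$, so the first term is at most $2/(HR)$. By Doob's inequality, the last expectation is at most $4\sqrt{HR}$. This proves \eqref{eq:y}.\qed

\subsection{Proof of Lemma~\ref{lem:jitter}}
Identity \eqref{eq:test} is unchanged. In \eqref{eq:counter}, the indicator is now multiplied by the increment, whose mean is $\mu\in[1,2]$. So the $J^+$ part equals $2\mu R\phi^\top A\bar m$, with the same error as before. It remains to treat $J^-$.

Fix an edge. Let $z^t$ be the distance from $\theta_i^t-\theta_j^t$ to $H\mathbb Z$, and let $z_k$ be its value after $k$ activations of the pair. Put $\chi(z)=(1+z/\sqrt H)^{-1/3}$.

\head{Counters Separate.}
Suppose the highest jump level among the first $k$ activations of the pair is $l$, where $l=0$ means no jump. Averaging over the size of one such jump gives $\E\chi(z_k)^2\le C4^{-l}$ conditionally. For $l<m$, this case has probability at most $\exp(-2^{-l-1}k/H)$. Thus $\E\chi(z_k)^2\le C(1+k/H)^{-2}+C4^{-m}$. Since $(\nu_t)$ is independent of $(z_k)$ and $R\le2^m$,
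\begin{equation}\label{eq:chi}
\frac1H\,\E\sum_{k=\nu_T}^{\nu_{2T}+H}\chi(z_k)^2\le C\,\E\frac1{1+\nu_T/H}+CR4^{-m}\le\frac CR .
\end{equation}

\head{Repeats Are Unlikely.}
Extend the last interval to its actual closing step, and discard the first interval. This changes $J^-$ by at most $|g^T|+|g^{2T}|$. An interval opened at iteration $t$ then contributes only if the same client closes it, and its contribution is at most $2|g^{t+1}|$ in absolute value.

Such a \emph{repeat} makes the difference of the unwrapped counters cross a multiple of $H$. So this difference moves by at least $z^t$ within $2H$ activations of the pair, counting the one at $t$.

A movement by $z$ within $2H$ activations has probability at most $C\chi(z)$. To see this, assume $z\ge\sqrt H$. A jump of a level with $8^l\sqrt H>z$ occurs with probability at most $C\chi(z)$. The other increments form a symmetric walk with variance at most $CH(z/\sqrt H)^{5/3}$, to which Kolmogorov's inequality applies.

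\head{Intervals Opened by a Jump.}
Given the past, iteration $t$ is a jump that starts a repeat with probability at most $C\chi(z^t)/(nH)$. Indeed, either this jump or the later movement must be at least $z^t/2$. Also,
\[|g^{t+1}|\le\hat g^t:=|g^t|+2|(Ax^t)_i|/d_i+2|(Ax^t)_j|/d_j,\qquad\sum_{\{i,j\}}w_{ij}(\hat g^t)^2\le C\En(x^t).\]
By \eqref{eq:chi}, $\frac1{nH}\sum_t\E\chi(z^t)^2\le C/R$. So these intervals contribute at most $C\big(\frac1T\sum_t\E(\hat g^t)^2\big)^{1/2}$ to $|\E J^-|$.

\head{Intervals Opened without a Jump.}
Let $\mathcal U$ be the set of iterations that open these intervals. They contribute at most $C\,\E\sum_{t\in\mathcal U}\chi(z^t)|g^{t+1}|$.

After each $t\in\mathcal U$, with probability at least $c$, the next $H$ activations of the pair contain no jump and move $z$ by at most $2\sqrt H$. On such a stretch, $\chi$ changes by a bounded factor. These stretches cover each activation at most three times, because each client averages at most once within one of them. Hence \eqref{eq:chi} gives $\E\sum_{t\in\mathcal U}\chi(z^t)^2\le C/R$.

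Put $a^t=a_i^t+a_j^t$. Sum the counter identity by parts against $(g^t)^2$, and use
\[|(g^{t+1})^2-(g^t)^2|\le a^t\big(\tfrac14(g^t)^2+5(\Delta^t)^2\big).\]
Since $\theta_i^t+\theta_j^t<2H$, the first term on the right can be absorbed. This yields
\[\E\sum_ta^t(g^{t+1})^2\le C\,\E\Big[(g^T)^2+\frac1{nH}\sum_t(g^t)^2+\sum_ta^t(\Delta^t)^2\Big].\]
Summed over edges with weights $w_{ij}$, the right side is at most $C(RW+Q)$. Apply Cauchy--Schwarz over $\mathcal U$ and then over edges. Altogether, the $J^-$ part of \eqref{eq:test} is at most $C\norm\phi_D\sqrt{W+Q/R}$.\qed

\subsection{Proof of Lemma~\ref{lem:resp}}
\textbf{(i)} By \eqref{eq:energy} and Young's inequality, $\En(x^t)+\frac\alpha4\sum|\Delta^{t'}|^2\le4\alpha\sum|h^{t'}|^2$. Moreover, $n\bar x^t$ is a sum of at most $n(\ell+1)$ steps, so Cauchy--Schwarz bounds $\bar x^t$.

\smallskip\noindent\textbf{(ii)} Split the forcing into blocks of $\lceil\tau\rceil$ rounds. Part (i) bounds the response to one block at the end of that block, or at $t$ if this is earlier. Afterwards the response evolves by pure averaging and decays by Theorem~\ref{thm:upper}. Add the responses using Minkowski's inequality, then apply Cauchy--Schwarz with geometric weights.

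\smallskip\noindent\textbf{(iii)} Given the activations, each coordinate of the models depends on the corresponding coordinate of $h$ through the same linear map. By (i), the map $h\mapsto A^{1/2}x^t$ has squared operator norm at most $4\alpha$. Its rank is below $n$, so its squared Frobenius norm is at most $4n\alpha$. Likewise, the squared coefficients of $h\mapsto\bar x^t$ sum to at most $C\ell/n$. Orthogonality of martingale differences gives both claims.

\smallskip\noindent\textbf{(iv)} During a block of $\lceil\tau\rceil$ rounds that starts at $x$, the squared displacement of the mean is at most
\[\frac{C\tau}n\sum|\Delta|^2\le\frac{C\tau}{n\alpha}\En(x)=\frac{C\En(x)}{n\lambda}.\]
Sum over blocks using Theorem~\ref{thm:upper} and Minkowski's inequality.

\smallskip\noindent\textbf{(v)} Apply Lemma~\ref{lem:key} with $R=\ell/2$, $F=\alpha$ and $\phi=\one$. Since $R\ge\tau$, we have $\delta\le2\alpha$. By (ii), $W\le\alpha Q+C\alpha n\tau$. Therefore
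\[\alpha n(R-1)\le C\alpha\sqrt{nR\,(Q+n\tau)} .\]
When $R/\tau$ exceeds a large constant, this gives $Q\ge cnR$. Finally, \eqref{eq:energy} gives $2\alpha n\,\E\bar x^{2T}=\E\En(x^{2T})+\alpha Q\ge c\alpha nR$.\qed

\end{document}
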